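# A SHORT PROOF OF THE CONVERGENCE OF MONTE CARLO APPROXIMATIONS TO BAYESIAN ACTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Shao (1988) proved that minimizers of an importance sampling estimate of the posterior expected loss approach the set of Bayesian actions almost surely. His result covers closed action spaces in $\mathbf R^p$ and two classes of continuous, locally dominated losses under which remote actions are suboptimal. We prove it for both classes from one inequality, using the scalar strong law and one application of Fatou's lemma. The argument shortens Wald's method and its epigraphical version, and needs no uniform strong law, finite covering or epi-convergence. Under Shao's additional smoothness, moment and nondegeneracy conditions, with stationarity at any Bayesian action on the boundary, we also show that the excess posterior expected loss is $O(m^{-1}\log\log m)$ almost surely, whether or not the Bayesian action is unique.

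*Keywords:* Bayesian action; importance sampling; lower envelope; strong consistency.

## 1. Introduction

When a posterior expected loss has no closed form, one can estimate it by simulation and minimize the estimate. The question is whether the resulting action becomes optimal as the simulation grows.

Let $\Pi$ be a prior on $\Theta\subset\mathbf R^k$, $l_x$ the likelihood of the observed data, and $L(\theta,a)\ge0$ the loss of an action $a\in\mathcal A\subset\mathbf R^p$. Draw $\theta_1,\theta_2,\ldots$ independently from a distribution $H$ with $\Pi\ll H$, and put $w=l_x\,d\Pi/dH$. For a function $g$ of $\theta$, write

$$\nu g=\int g\,l_x\,d\Pi=\int g\,w\,dH,\qquad \nu_m g=\frac1m\sum_{i=1}^m g(\theta_i)w(\theta_i).$$

Kolmogorov's strong law of large numbers (SLLN) states that $\nu_mg\to\nu g$ almost surely if $\nu|g|<\infty$. Define

$$\mathrm M_x=\nu1,\qquad \rho(a)=\nu L(\cdot,a),\qquad \rho_m(a)=\nu_mL(\cdot,a).$$

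The posterior expected loss is $r(a)=\rho(a)/\mathrm M_x$, and its minimizers are the Bayesian actions. A Monte Carlo approximation is any $a_m\in\mathcal A$ with

$$\rho_m(a_m)=\min_{a\in\mathcal A}\rho_m(a).\tag{1.1}$$

The main result of Shao (1988), his Theorems 1 and 2, is the convergence of $a_m$ without convexity of $L$, compactness of $\mathcal A$ or uniqueness of the Bayesian action. His proof uses four lemmas, the uniform strong law of Jennrich (1969), and a different boundedness argument for each of two classes of losses.

Two established methods avoid the uniform law. Wald (1949) applied the SLLN to the infimum of the criterion over a neighborhood; see also Huber (1967), Pfanzagl (1969) and van der Vaart (1998, Theorem 5.14). That method reduces to a compact space, removes a neighborhood of the minimizers, covers the rest by finitely many suitably chosen sets, and finally shrinks the removed neighborhood. The second method proves that $\rho_m$ epi-converges to $\rho$, invokes a theorem on minimizers of epi-convergent functions, and establishes boundedness separately; see Artstein and Wets (1995), Hess (1996) and Schötz (2022). Berger and Salinetti (1995) applied epi-convergence to Monte Carlo approximation of Bayesian decisions.

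The proof below takes the infima from Wald. From the epigraphical literature it takes the device of fixing countably many balls in advance; the closest argument we know is the proof of the one-sided strong law in Royset and Wets (2020, Section 7). Treating infinity like a finite point is familiar from compactified versions of Wald's proof. The saving comes from examining only the sets that $a_m$ visits infinitely often. One inequality for these sets yields both boundedness and the optimality of limit points, so the covering and the epigraphical theorems can be omitted. The gain over the two methods is thus in length and prerequisites, and no new probabilistic principle is claimed.

Section 2 gives the conditions on the loss, and Section 3 proves the convergence theorem. Section 4 gives a short proof of Shao's rate theorems and sharpens one of them. His results on the limiting distribution are not considered.

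We keep Shao's standing assumptions: $0<\mathrm M_x<\infty$, $\mathcal A$ is closed, $L$ is measurable in $\theta$, $\rho$ is finite on $\mathcal A$, and the minima of $\rho$ and in (1.1) are attained.

## 2. Preliminaries

Let $\mathcal A^*$ be the set of Bayesian actions, and let $\rho^*$ and $r^*$ be the minimum values of $\rho$ and $r$. Write $\omega=(\theta_1,\theta_2,\ldots)$. The dependence of $a_m$ on $\omega$ is suppressed and need not be measurable. Shao's two classes of losses are as follows.

**Condition (L1).**

(1) $L$ is bounded, and continuous in $a$.

(2) There is a constant $A$ such that $L(\theta,a)\to A$ as $\|a\|\to\infty$, uniformly on bounded sets of $\theta$.

**Condition (L2).**

(1) $L$ is continuous in $a$, and for each $C>0$ we have $\sup_{\|a\|\le C}L(\theta,a)\le B_C(\theta)$ for some $B_C$ with $\nu B_C<\infty$.

(2) $L(\theta,a)\to\infty$ as $\|a\|\to\infty$, uniformly on some ball $\{\|\theta\|\le C_0\}$ of positive posterior probability.

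Under either condition $\rho$ is continuous, by dominated convergence.

For nonempty $U\subset\mathcal A$, define the lower envelope

$$L_U(\theta)=\inf_{a\in U}L(\theta,a).$$

By continuity the infimum may be taken over a countable dense subset of $U$, so $L_U$ is measurable. It is $\nu$-integrable because $0\le L_U\le L(\cdot,a)$ for any $a\in U$.

## 3. Convergence of the approximations

The following theorem comprises Theorems 1 and 2 of Shao (1988).

**Theorem 1.** Suppose that (L1) holds with $A>r^*$, or that (L2) holds. Then, for almost all $\omega$, the sequence $\{a_m\}$ is bounded, all its limit points belong to $\mathcal A^*$, and $r(a_m)\to r^*$.

**Proof.** Consider the sets $T_n=\{a\in\mathcal A:\|a\|>n\}$, $n=1,2,\ldots$, and the intersections of $\mathcal A$ with open balls of rational center and radius. The nonempty ones form a countable family $\mathcal U$. Choose $a^*\in\mathcal A^*$. By the SLLN, for almost all $\omega$,

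$$\rho_m(a^*)\to\rho^*\qquad\text{and}\qquad \nu_mL_U\to\nu L_U\quad\text{for all }U\in\mathcal U.$$

Fix such an $\omega$, and call $U\in\mathcal U$ *recurrent* if $a_m\in U$ for infinitely many $m$. For those $m$,

$$\nu_mL_U\le\rho_m(a_m)\le\rho_m(a^*),\tag{3.1}$$

so $\nu L_U\le\rho^*$. By Fatou's lemma, any sequence of recurrent sets $U_n$ therefore satisfies

$$\nu\Big(\liminf_{n\to\infty}L_{U_n}\Big)\le\rho^*.\tag{3.2}$$

If $\{a_m\}$ were unbounded, we could take $U_n=T_n$. The left side of (3.2) would then be $\mathrm M_xA>\rho^*$ under (L1), and $\infty$ under (L2). Hence $\{a_m\}$ is bounded.

If $c$ is a limit point of $\{a_m\}$, then $c\in\mathcal A$, and we can take for $U_n$ the intersections of $\mathcal A$ with rational open balls that contain $c$ and have radii tending to zero. By continuity of $L(\theta,\cdot)$, the left side of (3.2) is $\rho(c)$. Hence $c\in\mathcal A^*$.

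Every subsequence of $\{a_m\}$ thus has a further subsequence converging to a point of $\mathcal A^*$. Since $r$ is continuous, $r(a_m)\to r^*$. □

**Remark.** The uniformity in $\theta$ required by (L1) and (L2) was not used. The conclusion also holds for approximate minimizers, since an error $o(1)$ in the second inequality of (3.1) does not affect the limit.

**Corollary 1.** Under the conditions of Theorem 1, if $\mathcal A^*=\{a^*\}$, then $a_m\to a^*$ for almost all $\omega$.

The simulation also estimates the optimal value.

**Corollary 2.** Under the conditions of Theorem 1, $\rho_m(a_m)\to\rho^*$ and $\rho_m(a_m)/\nu_m1\to r^*$ for almost all $\omega$.

**Proof.** Fix $\omega$ as above. By (1.1), $\limsup\rho_m(a_m)\le\rho^*$. Take a subsequence along which $\rho_m(a_m)$ tends to its lower limit $t$ and $a_m$ tends to some $c$. The first inequality of (3.1) gives $\nu L_{U_n}\le t$ for the sets $U_n$ shrinking to $c$ used above. Hence $\rho^*\le\rho(c)\le t$ by Fatou's lemma. Finally, $\nu_m1\to\mathrm M_x$ almost surely. □

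This is Shao's Corollary 2 with the normalizing factor $\nu_m1$ supplied.

## 4. Convergence rate

Let $\nabla L$ and $\nabla^2L$ denote the gradient and Hessian in $a$, and let $\tau$ denote transposition. Matrices carry the operator norm. Put $\lambda_m=(m^{-1}\log\log m)^{1/2}$. In Shao's smoothness condition, which follows, $a$ ranges over $\mathbf R^p$, although only a neighborhood of $\mathcal A^*$ will be used.

**Condition (L3).**

(1) $L(\theta,\cdot)$ is twice continuously differentiable for $H$-almost all $\theta$.

(2) $\int\|\nabla L(\theta,c)\|^2w^2(\theta)\,dH(\theta)<\infty$ for each $c\in\mathcal A^*$.

(3) For each $C>0$, the entries of $\nabla^2L(\theta,a)$ are bounded in absolute value on $\|a\|\le C$ by a $\nu$-integrable function of $\theta$.

(4) $\nu\nabla^2L(\cdot,c)$ is positive definite for each $c\in\mathcal A^*$.

Rates of iterated logarithm type in more general settings are given by Banholzer, Fliege and Werner (2022) and by Nguyen, Westerhout and Guo (2026), who use limit theorems in function spaces. Here there turn out to be only finitely many Bayesian actions. The usual quadratic comparison of M-estimation then suffices, together with the theorem of Hartman and Wintner (1941): the average of $m$ i.i.d. variables with mean zero and finite variance is $O(\lambda_m)$ almost surely.

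**Theorem 2.** Suppose that (L3) and the conditions of Theorem 1 hold, and that

$$\nu\nabla L(\cdot,c)=0\quad\text{for every }c\in\mathcal A^*\text{ on the boundary of }\mathcal A.\tag{4.1}$$

Then $\mathcal A^*$ is finite and, for almost all $\omega$,

$$\min_{c\in\mathcal A^*}\|a_m-c\|=O(\lambda_m),\qquad r(a_m)-r^*=O(\lambda_m^2).$$

**Remark.** In place of (4.1), Shao assumes that almost surely $\nu_m\nabla L(\cdot,c)=O(\lambda_m)$ for all $c$ on the boundary of $\mathcal A^*$. This implies (4.1) by the SLLN, because a Bayesian action on the boundary of $\mathcal A$ is also on the boundary of $\mathcal A^*$. Thus Theorem 2 contains his Theorem 4, which assumes uniqueness, and improves the bound $o(\lambda_m)$ of his Theorem 3 to $O(\lambda_m^2)$. Those two statements do not repeat the requirement $A>r^*$ under (L1). Their proofs use it through his Theorem 1, and we retain it.

**Proof.** Fix $c\in\mathcal A^*$. Put $g=\nu\nabla L(\cdot,c)$ and $Q=\nu\nabla^2L(\cdot,c)$, and define $g_m$ and $Q_m$ in the same way with $\nu_m$. Let $\mu>0$ be the least eigenvalue of $Q$. By (L3) and dominated convergence, there is a $\delta>0$ such that

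$$G(\theta)=\sup_{\|a-c\|\le\delta}\|\nabla^2L(\theta,a)-\nabla^2L(\theta,c)\|$$

satisfies $\nu G<\mu/2$. For almost all $\theta$ and all $\|h\|\le\delta$, Taylor's formula gives

$$\Big|L(\theta,c+h)-L(\theta,c)-h^\tau\nabla L(\theta,c)-\tfrac12h^\tau\nabla^2L(\theta,c)h\Big|\le\tfrac12G(\theta)\|h\|^2.\tag{4.2}$$

First apply $\nu$ to (4.2). If $c$ is interior to $\mathcal A$, its optimality forces $g=0$. Otherwise $g=0$ by (4.1). Hence

$$\frac\mu4\|h\|^2\le\rho(c+h)-\rho^*\le\|Q\|\,\|h\|^2\qquad(\|h\|\le\delta,\ c+h\in\mathcal A).\tag{4.3}$$

Each point of $\mathcal A^*$ is therefore isolated in $\mathcal A^*$. The set $\mathcal A^*$ is closed because $\rho$ is continuous. It is bounded, since otherwise $\nu L_{T_n}\le\rho^*$ for every $n$, and Fatou's lemma gives the same contradiction as in Theorem 1. Thus $\mathcal A^*$ is finite.

Next apply $\nu_m$ to (4.2). By the SLLN, almost surely $\|Q_m-Q\|+\nu_mG<\mu/2$ for all large $m$, and then

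$$\rho_m(c+h)-\rho_m(c)\ge-\|g_m\|\,\|h\|+\frac\mu4\|h\|^2\qquad(\|h\|\le\delta).$$

The left side is nonpositive at $h=a_m-c$. For all large $m$ with $\|a_m-c\|\le\delta$, it follows that

$$\|a_m-c\|\le4\|g_m\|/\mu=O(\lambda_m),\tag{4.4}$$

where the last step is the Hartman–Wintner theorem applied to each coordinate of $g_m$.

Almost surely (4.4) holds for each of the finitely many $c\in\mathcal A^*$, with its own $\delta$. By Theorem 1, $a_m$ eventually stays in the union of the corresponding balls. This proves the first rate, and the upper bound in (4.3) gives the second. □
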